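\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\CC}{\mathbb{C}}

\title[Toric linear models with free diagonal]{Toric linear Gaussian models with free diagonal are forests of blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We classify the linear spaces of complex symmetric matrices that contain all diagonal matrices in some basis and whose inverses form a toric variety. Neither the torus nor the coordinates are prescribed. These spaces are glued along a forest from three kinds of blocks, subject to two local conditions. The list unifies Brownian motion tree models and block graphs. It shows that an undirected Gaussian graphical model is toric in some coordinates if and only if its graph is a block graph.
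\end{abstract}

\maketitle

\section{Introduction}

A linear Gaussian model requires the covariance matrix, or else the concentration matrix, to lie in a given linear space of symmetric matrices \cite{And}. The other of the two matrices then ranges over the reciprocal variety of that space. Sturmfels, Uhler and Zwiernik \cite{SUZ} discovered that this variety is toric for Brownian motion on a phylogenetic tree, in coordinates that are not the matrix entries. Misra and Sullivant \cite{MS} proved that it is toric for graphical models on block graphs, with a different torus. We determine all toric models among those whose diagonal is unconstrained.

Let $V=\CC^n$ and let $S^2V$ be the space of symmetric $n\times n$ matrices. We multiply vectors by the rule $ab=\frac12(ab^T+ba^T)$. A \emph{model} is a linear subspace $\cL\subseteq S^2V$. A \emph{point} of $\cL$ is a nonzero vector $x$, taken up to scaling, with $x^2\in\cL$. The model has \emph{free diagonal} if its points span $V$, so that $\cL$ contains all diagonal matrices in some basis. This holds for graphical models, with arbitrary linear constraints on the edge parameters. It also holds for every model $\sum_e\theta_eg_eg_e^T$ whose vectors $g_e$ span $V$, such as Brownian motion trees, split networks and graph Laplacians. The \emph{reciprocal variety} is the affine cone
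$$
\cL^{-1}\;=\;\overline{\{\,\Sigma^{-1}:\ \Sigma\in\cL \text{ invertible}\,\}}\;\subseteq\; S^2V^*.
$$
We call $\cL$ \emph{toric} if an algebraic torus acts on $\cL^{-1}$ with a dense orbit. Normality is not required. By Lemma~\ref{lem:linear}, it is equivalent to ask that the ideal of $\cL^{-1}$ becomes binomial after a linear change of coordinates.

A \emph{frame} in a $d$-dimensional space $U$ is a set of $d+1$ vectors any $d$ of which form a basis. A \emph{block} on $U$ is one of the following models.
\begin{itemize}
\item A \emph{clique} is the full space $S^2U$, where $d\geq2$.
\item A \emph{star} is the span of $b_0^2,\ldots,b_d^2$ for a frame $b_0,\ldots,b_d$, where $d\geq3$.
\item A \emph{fan} is the span of $c^2,b_1^2,\ldots,b_{d-1}^2$ and $c\,(b_1+\cdots+b_{d-1})$ for a basis $c,b_1,\ldots,b_{d-1}$, where $d\geq3$. Its \emph{center} is the point $c$.
\end{itemize}
Suppose that $V=V_1+V_2$ and $V_1\cap V_2=\CC x$, and that $x$ is a point of two models $\cL_1\subseteq S^2V_1$ and $\cL_2\subseteq S^2V_2$. Then we say that $\cL_1+\cL_2$ is \emph{glued at $x$}. A \emph{tree of blocks} is a model obtained from blocks by repeated gluing. A \emph{joint} is a point that lies in at least two blocks. A \emph{hub} is a point that lies in at least three blocks or is the center of a fan.

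\begin{example}\label{ex:running}
Gluing a star and a clique at the point $e_3$ gives the model
$$
\Sigma\;=\;\begin{bmatrix}
t_1&t&t&0&0\\ t&t_2&t&0&0\\ t&t&t_3&\alpha&\beta\\ 0&0&\alpha&t_4&\gamma\\ 0&0&\beta&\gamma&t_5
\end{bmatrix}.
$$
Put $a_1=e_1$, $a_2=e_2$ and $a_3=e_1+e_2+e_3$. The inverses $K=(\kappa_{ij})$ are parametrized by
$$
a_i^TKa_j=u_iu_j\quad(i<j),\qquad a_i^TKe_k=u_iv_k\quad(k=3,4,5),
$$
with $\kappa_{44},\kappa_{45},\kappa_{55}$ arbitrary. This is a toric variety of dimension $9$. \qed
\end{example}

Our main result says that all toric models with free diagonal arise by such gluings, and it says exactly which gluings are allowed.

\begin{theorem}\label{thm:main}
A model with free diagonal is toric if and only if it is a direct sum of $1\times1$ models and toric trees of blocks. A tree of blocks is toric if and only if it satisfies the following two conditions.
\begin{enumerate}
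\item[(T1)] The joints in each clique are linearly independent or form a frame of it.
\item[(T2)] Every block that contains a hub $x$ is a clique with linearly independent joints or a fan with center $x$.
\end{enumerate}
\end{theorem}

The model in Example~\ref{ex:running} stays toric when we impose $\beta=0$. It is not toric when we impose $\gamma=0$ instead, because $e_3$ becomes a hub that lies in a star.

For a graph $G$, let $\cL_G$ be the space of symmetric matrices with $\sigma_{ij}=0$ at all non-edges $i\neq j$. Recall that $G$ is a \emph{block graph} if its $2$-connected components are complete.

\begin{cor}\label{cor:graphs}
The graphical model $\cL_G$ is toric if and only if $G$ is a block graph.
\end{cor}

The ``if'' part is the theorem of \cite{MS}. Maraj and Pal \cite{MP} introduced the symmetry Lie algebra as an obstruction to being toric and used it to exhibit a non-toric graphical model. Kahle and Vill \cite{KV} gave a decision algorithm, and they verified the ``only if'' part for graphs on five vertices. Further toric families are constructed in \cite{CMR,CMMS}. In particular, a fan is a Brownian motion tree model with one inner parameter set to zero, a type of model studied in \cite{CMR}. Biaggi, Draisma and Mi\v{s}inov\'a \cite{BDM} characterized the colored graphical models whose ideal is binomial in the matrix entries. We know of no earlier classification that allows the coordinates to vary, and the example of \cite{SUZ} shows that they must be allowed to vary.

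The main difficulty is that the torus is unknown. We locate it as follows. If $\cL$ is not block diagonal, then $\cL^{-1}$ contains every matrix of rank one. These matrices lie in no hyperplane, so they meet the dense orbit. Unique factorization then forces every coordinate that occurs in a binomial relation to have the form $a^TKb$.

Section~\ref{sec:splits} collects the linear algebra that we need. In Section~\ref{sec:build} we give monomial parametrizations for the models in Theorem~\ref{thm:main}. Section~\ref{sec:torus} shows that a toric model is determined by its vanishing $2\times2$ minors. The proof of Theorem~\ref{thm:main} is completed in Section~\ref{sec:thin}. Section~\ref{sec:apps} treats graphical models, Laplacians and split networks, and it characterizes Brownian motion tree models intrinsically.

\section{Points, splits and tetrads}\label{sec:splits}

From now on $\cL$ has free diagonal, $e_1,\ldots,e_n$ is a basis of points, and $Y=\cL^{-1}$. Each $q\in S^2V$ is both a linear function $K\mapsto K(q)={\rm trace}(Kq)$ on $S^2V^*$ and a quadratic polynomial on $V^*$. We abbreviate $K_{ab}=K(ab)=a^TKb$. For $h\in V^*$, the matrix $h^2=hh^T$ satisfies $h^2(q)=q(h)$.

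If $V_1+V_2=V$, then
\begin{equation}\label{eq:sum}
S^2V_1+S^2V_2\;=\;\{\,\Sigma:\ \Sigma \text{ vanishes on } V_1^\perp\times V_2^\perp\,\}.
\end{equation}
Hence every point of this space lies in $V_1$ or in $V_2$. Let $G$ be the graph on $[n]$ whose edges are the pairs $ij$ for which $\sigma_{ij}$ is not identically zero on $\cL$. We call $\cL$ \emph{connected} if $G$ is connected. By the remark just made, this means that $\cL$ lies in no space (\ref{eq:sum}) with $V=V_1\oplus V_2$ and $V_1,V_2\neq0$. The notion is therefore independent of the basis.

\begin{lem}\label{lem:veronese}
{\rm (a)} If $K\in Y$ and $y$ is a point, then $K+t(Ky)^2\in Y$ for all $t\in\CC$.

{\rm (b)} Let $V=V_1\oplus\cdots\oplus V_k$ be the decomposition given by the components of $G$. Then $h_1^2+\cdots+h_k^2\in Y$ for all $h_c\in V_c^*$.
\end{lem}

\begin{proof}
Part (a) follows from the Sherman--Morrison formula for $(\Sigma+sy^2)^{-1}$.

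In (b) we may assume that $h=h_1+\cdots+h_k$ is generic. Write $\eta_i=h(e_i)$. Fix a matrix $(w_{ij})\in\cL$ that is nonzero on all edges of $G$, and change its diagonal to obtain $\Sigma\in\cL$ with $\Sigma h=0$. The matrix $(\eta_i\sigma_{ij}\eta_j)$ is a weighted Laplacian of $G$. By the matrix tree theorem, its block on a component has corank one if $\sum_F\prod_{ij\in F}w_{ij}\eta_i\eta_j\neq0$, where $F$ runs over the spanning trees of that component. This polynomial in $\eta$ is nonzero. Indeed, after the substitution $\eta_i=\tau^{2^i}$ the edges have distinct degrees in $\tau$, so a unique spanning tree has the largest degree. Thus the block of $\Sigma$ on $V_c$ has kernel $\CC h_c$. Pick one index $i$ in each component and add $\epsilon\, e_i^2/\eta_i^2$ to $\Sigma$ for each of them. The resulting matrix $\Sigma_\epsilon\in\cL$ satisfies $\epsilon\Sigma_\epsilon^{-1}\to\sum_ch_c^2$ as $\epsilon\to0$.
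\end{proof}

For the rest of this section let $\cL$ be connected. Then $Y$ contains all $h^2$. It follows that $Y$ spans $S^2V^*$, and that the map $Y\to V^*$, $K\mapsto Kx$, is dominant for each $x\neq0$.

A \emph{split} of $\cL$ is a pair $(V_1,V_2)$ of subspaces of dimension at least two such that
$$
V_1+V_2=V,\qquad \dim (V_1\cap V_2)=1,\qquad \cL\subseteq S^2V_1+S^2V_2.
$$
The $V_i$ are its \emph{sides}, and a generator $x$ of $V_1\cap V_2$ is its \emph{choke vector}. This need not be a point of $\cL$. Multiplication identifies $V_1\otimes V_2$ with a subspace $V_1V_2$ of $S^2V$, and this subspace contains $xV$.

Splits are easy to describe in coordinates. Let $J$ be a nonempty proper subset of $[n]$, with complement $\bar J$. Let $N(J)$ be the span of the columns indexed by $J$ of all matrices in $\cL$. By connectivity, $N(J)$ strictly contains the coordinate space $\CC^J$. We call $J$ \emph{thin} if
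$$
N(J)\;=\;\CC^J\oplus\CC x_J\qquad\text{for some } x_J\in\CC^{\bar J}.
$$
In that case $\cL$ lies in the space $\cM_J=S^2\CC^{\bar J}+S^2N(J)$ of all symmetric matrices whose columns indexed by $J$ belong to $N(J)$. If $|\bar J|\geq2$, then $(\CC^{\bar J},N(J))$ is a split.

Up to the order of its sides, every split has this form. Indeed, each $e_i$ lies in a side, and the dimensions of the sides add up to $n+1$. So one side is a coordinate space $\CC^{\bar J}$, and the other has dimension $|J|+1$ and contains $N(J)$. In particular, there are only finitely many splits.

A \emph{tetrad} is a quadric $K_{ac}K_{bd}-K_{ad}K_{bc}$ with $a,b,c,d\in V$. The next lemma is an analogue of the description of vanishing tetrads by choke points in graphical models \cite{STD}.

\begin{lem}\label{lem:tetrad}
If $(V_1,V_2)$ is a split, then the inverse of any invertible matrix in $S^2V_1+S^2V_2$ has rank one on $V_1\times V_2$. Conversely, let $U_1,U_2\subseteq V$ have dimension at least two, and suppose that every $K\in Y$ has rank at most one on $U_1\times U_2$. Then there is a split $(V_1,V_2)$ with $U_i\subseteq V_i$.
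\end{lem}

\begin{proof}
For $K=\Sigma^{-1}$ and any subspaces $V_1,V_2$, the matrix $K$ identifies the kernel of $V_1\to V_2^*$ with the kernel of $\Sigma:V_2^\perp\to V/V_1$. This gives the nullity theorem \cite{FM}:
\begin{equation}\label{eq:nullity}
{\rm rank}\,K|_{V_1\times V_2}-{\rm rank}\,\Sigma|_{V_1^\perp\times V_2^\perp}\;=\;\dim V_1+\dim V_2-n.
\end{equation}
The first claim follows from (\ref{eq:sum}) and (\ref{eq:nullity}).

For the converse, enlarge $(U_1,U_2)$ to a maximal pair $(V_1,V_2)$ with the same rank property. Over the function field of $Y$ we have $K|_{V_1\times V_2}=\alpha\otimes\beta\neq0$. For a point $y$, Lemma~\ref{lem:veronese}(a) shows that $\alpha\otimes\beta+t\,(Ky)|_{V_1}\otimes(Ky)|_{V_2}$ has rank at most one for all $t$. So $(Ky)|_{V_1}$ is a multiple of $\alpha$, or $(Ky)|_{V_2}$ is a multiple of $\beta$. By maximality, $y\in V_2$ or $y\in V_1$. Hence $V_1+V_2=V$.

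By (\ref{eq:nullity}), either $(V_1,V_2)$ is a split, or $V=V_1\oplus V_2$ and the off-diagonal blocks of the matrices in $\cL$ have rank at most one. A linear space of such blocks has a common column space or a common row space. Say it lies in $x\otimes V_2$ with $0\neq x\in V_1$. Then $(V_1,V_2+\CC x)$ is a split, and this contradicts maximality.
\end{proof}

We close with some facts about gluing. Let $\cL=\cL_1+\cL_2$ be glued at $x$. Then $\cL_i=\cL\cap S^2V_i$, and every point of $\cL$ is a point of $\cL_1$ or $\cL_2$. If $\cL$ is spanned by matrices of rank one, then so are $\cL_1$ and $\cL_2$. A split $(U_1,U_2)$ of $\cL_1$ \emph{extends} to a split of $\cL$ by adding $V_2$ to a side that contains $x$. The sides of the extension meet $V_1$ in $U_1$ and $U_2$.

In a tree of blocks, the incidence graph of blocks and joints is a tree. The only points of a star are $b_0,\ldots,b_d$, and the only points of a fan are $c,b_1,\ldots,b_{d-1}$. Fix a block on $U$ and a joint $x\in U$. The \emph{branch} $R_x$ is the span of all blocks that are reached from $U$ through $x$. We have $R_x\cap U=\CC x$ and $V/U=\bigoplus_xR_x/\CC x$.

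\section{Toric varieties from blocks}\label{sec:build}

In this section we prove that (T1) and (T2) are sufficient. Let $\cB$ be a basis of $S^2V$, whose elements we take up to scaling. It gives coordinates $K(q)$, $q\in\cB$. We say that $\cL$ is \emph{toric in $\cB$} if $Y$ is an orbit closure of a torus that acts diagonally in these coordinates. A subset of $\cB$ is \emph{scalable} if multiplying its coordinates by any common nonzero scalar preserves $Y$.

Let $x$ be a point such that $xV$ is spanned by elements of $\cB$. We say that $x$ has \emph{type S} if $\cB\cap xV$ is scalable, and \emph{type D} if $x^2\in\cB$. A point can have both types.

\begin{lem}\label{lem:blocks}
Every block is toric. In a clique one can arrange that the vectors of a given basis have both types, or that the vectors of a given frame have type S. In a star one can arrange that all points have type S. In a fan one can arrange that the center has type D and the other points have type S.
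\end{lem}

\begin{proof}
For a clique, $Y$ is the whole space. Given a basis we take $\cB=\{b_ib_j:i\leq j\}$, and given a frame we take $\cB=\{b_ib_j:i<j\}$.

For a star we use the latter choice, as in \cite{SUZ}. Scale the frame so that $\sum b_i=0$. The inverse of $\sum b_i^2/w_i$ has coordinates $K_{b_ib_j}=-w_iw_j/\sum_k w_k$. So $Y$ is parametrized by $K_{b_ib_j}=u_iu_j$, and scaling $u_i$ shows that $b_i$ has type S.

For a fan put $z=\sum b_i$ and $\Sigma=\theta_0c^2+\sum\theta_ib_i^2+2\tau cz$. With $s=K_{cc}$, $\beta_i=-\tau/\theta_i$ and $u=s\sum\beta_i-1/\tau$, block inversion gives
$$
K_{cc}=s,\qquad K_{cb_i}=s\beta_i,\qquad K_{b_ib_j}=s\beta_i\beta_j\quad(i<j),\qquad K_{b_iz}=u\beta_i.
$$
The products on the left form a basis $\cB$, and $s,u,\beta_i$ are birational coordinates on the model. Scaling $\beta_i$ shows that $b_i$ has type S, and $c$ has type D.
\end{proof}

The type S case of the next lemma follows the description of Brownian motion tree models as toric fiber products in \cite{BCEMR}.

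\begin{lem}\label{lem:glue}
Let $\cL=\cL_1+\cL_2$ be glued at $x$, where $\cL_i$ is toric in $\cB_i$. Suppose that $x$ has type S in both models or type D in both models. Then $\cL$ is toric in a basis for which all points other than $x$ keep their types. In the second case $x$ keeps type D.
\end{lem}

\begin{proof}
Write $Y_i=\cL_i^{-1}$. Given $K_i\in Y_i$ with $K_1(x^2)=K_2(x^2)=s\neq0$, let $K_1*K_2$ be the form that restricts to $K_i$ on $V_i$ and takes the value $K_1(ax)K_2(xb)/s$ on $ab$, for $a\in V_1$ and $b\in V_2$. The orthogonal complements of $x$ in $V_1$ and $V_2$ are orthogonal for this form. Hence, for invertible $K_i$,
$$
(K_1*K_2)^{-1}\;=\;K_1^{-1}+K_2^{-1}-x^2/s\;\in\;\cL.
$$
The forms $K_1*K_2$ make up a family of dimension $\dim\cL_1+\dim\cL_2-1=\dim\cL$. They are therefore dense in $Y$.

Write $\cB_1\cap xV_1=\{a_ix\}$ and $\cB_2\cap xV_2=\{xb_j\}$, and put
$$
\cB\;=\;(\cB_1\setminus xV_1)\;\cup\;(\cB_2\setminus xV_2)\;\cup\;\{a_ib_j\}.
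$$
This set spans $S^2V$ and has $\binom{n+1}2$ elements, so it is a basis. Now let $K_i\in Y_i$ be generic and put $s_i=K_i(x^2)$.

In the type D case, the form $(s_2K_1)*(s_1K_2)$ has the three groups of coordinates
\begin{equation}\label{eq:paraD}
s_2K_1(q),\qquad s_1K_2(q),\qquad K_1(a_ix)K_2(xb_j).
\end{equation}
Since $s_1$ and $s_2$ are coordinates, this is a dominant monomial map $Y_1\times Y_2\to Y$. Moreover $x$ is one of the $a_i$ and one of the $b_j$, so it keeps type D.

In the type S case, let $\lambda_i(t)$ multiply the coordinates in $xV_i$ by $t$. The form $\lambda_1(s_2)K_1*\lambda_2(s_1)K_2$ has the coordinates
\begin{equation}\label{eq:paraS}
K_1(q),\qquad K_2(q),\qquad K_1(a_ix)K_2(xb_j).
\end{equation}
This monomial map $Y_1\times Y_2\to Y$ is dominant, because it sends $(\lambda_1(1/s)K_1,K_2)$ to $K_1*K_2$ when $s_1=s_2=s$. In both cases $\cL$ is toric in $\cB$.

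Finally, let $y\neq x$ be a point of $\cL_1$ that has a type. The line $xV_1\cap yV_1=\CC xy$ is spanned by an element of $\cB_1$, so $y$ is one of the $a_i$. Thus $yV$ is spanned by the $yb_j$ and the elements of $\cB_1\cap yV_1$ other than $xy$. If $y^2\in\cB_1$ then $y^2\in\cB$. Scaling the coordinates of $K_1$ in $yV_1$ scales exactly the coordinates in $yV$, both in (\ref{eq:paraD}) and in (\ref{eq:paraS}). So $y$ keeps its types. The same holds for points of $\cL_2$.
\end{proof}

\begin{prop}\label{prop:suff}
A tree of blocks that satisfies {\rm (T1)} and {\rm (T2)} is toric.
\end{prop}

\begin{proof}
In a clique with independent joints, extend these to a basis. In any other clique, the joints form a frame by (T1). Choose coordinates on each block by Lemma~\ref{lem:blocks}. By (T2), a hub has type D in every block that contains it. Any other joint lies in exactly two blocks and has type S in both. So Lemma~\ref{lem:glue} applies at every gluing step.
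\end{proof}

\section{The torus meets the Veronese}\label{sec:torus}

We now turn to necessity. The first step is to make the torus action linear.

\begin{lem}\label{lem:linear}
If a torus acts on an irreducible affine cone $Y$ with a dense orbit, then some torus acts linearly on the span of $Y$ with an orbit that is dense in $Y$.
\end{lem}

\begin{proof}
We may assume that the given torus acts faithfully, so its dimension is $\dim Y$. Let $E$ be the tangent space to the orbit of the origin, and let $k=\dim E$. Each vector in $E$ is the constant term of a vector field on $Y$. The homogeneous components of a derivation of a graded ring are derivations, so $Y+E=Y$.

The connected stabilizer $T_0$ of the origin has dimension $\dim Y-k$. It acts linearly on the Zariski tangent space at the origin, which is the span of $Y$. This action is faithful because $T_0$ is diagonalizable. It preserves the tangent cone, which is $Y$, and it is trivial on $E$. An invariant complement to $E$ gives $Y=E\times Y'$. Now $(\CC^*)^k\times T_0$ acts linearly and faithfully on $Y$. Its dimension is $\dim Y$, so it has a dense orbit.
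\end{proof}

For the rest of this section, $\cL$ is toric and $T$ is a torus as in the conclusion of Lemma~\ref{lem:linear}. Let $\cB$ be a basis of $T$-eigenvectors for the linear functions on the span of $Y$. Their weights are distinct, since the ratio of two coordinates of equal weight would be constant on $Y$. So every eigenvector lies in $\cB$, up to scaling.

The dense orbit $Y^\circ$ consists of the elements of $Y$ whose coordinates are all nonzero. Let $\Lambda$ be the lattice of all $m\in\mathbb Z^{\cB}$ such that $\prod_qK(q)^{m_q}$ is constant on $Y^\circ$. A subset $E\subseteq\cB$ is scalable if and only if $\sum_{q\in E}m_q=0$ for all $m\in\Lambda$. The following is a simple case of the correspondence between linear spaces on toric varieties and Cayley structures \cite{IZ}.

\begin{lem}\label{lem:levels}
Let $K\in Y^\circ$ and suppose that $Y$ contains the line $K+\CC K'$. Then every level set of the function $q\mapsto K'(q)/K(q)$ on $\cB$ is scalable.
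\end{lem}

\begin{proof}
For $m\in\Lambda$, the function $\prod_q(1+tK'(q)/K(q))^{m_q}$ of $t$ is constant. Hence $m$ sums to zero on each level set with nonzero value. It also sums to zero on $\cB$, because $Y$ is a cone. This settles the remaining level set.
\end{proof}

A disconnected model need not be a direct sum, as its parameters can be tied across components. For toric models this does not happen.

\begin{lem}\label{lem:sum}
A toric model with free diagonal is a direct sum of connected toric models with free diagonal.
\end{lem}

\begin{proof}
Use the notation of Lemma~\ref{lem:veronese}(b). By that lemma, $\cB$ is a basis of $\bigoplus_cS^2V_c$. Write each $q\in\cB$ as $q'+q''$, with $q'\in S^2V_1$ and $q''$ in the other summands. Call $q$ \emph{mixed} if both terms are nonzero.

Apply Lemma~\ref{lem:levels} to $K=\sum h_c^2$ and $K'=h_1^2$ with $h$ generic. The level sets are the classes on which the rational functions $q'/q$ agree. One class is $\cB\cap S^2V_1$, if this set is nonempty. If mixed elements $q,r$ lie in the same class, then $q'/r'=q''/r''$. The two sides involve disjoint sets of variables, so they are constant and $q=r$. Thus each mixed coordinate is scalable by itself. Therefore $Y$ is invariant under arbitrary changes of the mixed coordinates.

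It follows that $Y$ is invariant under scaling the diagonal block on $V_1$. The same then holds for $\cL$. So $\cL_1=\cL\cap S^2V_1$ is a direct summand of $\cL$, and $Y_1=\cL_1^{-1}$ is a factor of $Y$. Let $\pi$ be the projection to the coordinates in $\cB\cap S^2V_1$. Elements of $S^2V_1^*\cap\ker\pi$ have only mixed nonzero coordinates, so translation by them preserves $Y_1$. Hence $Y_1$ is the product of a vector space and the toric variety $\overline{\pi(Y)}$. The same argument applies to every component.
\end{proof}

The next theorem is the heart of the proof.

\begin{theorem}\label{thm:splits}
Let $\cL$ be a connected toric model with free diagonal.
\begin{enumerate}
\item[(i)] $\cL$ is the intersection of the spaces $S^2V_1+S^2V_2$ over all its splits. In particular, $\cL=S^2V$ if there are no splits.
\item[(ii)] For every split $(V_1,V_2)$ there are bases $\{a_i\}$ of $V_1$ and $\{b_j\}$ of $V_2$ such that all products $a_ib_j$ belong to $\cB$.
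\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $m\in\Lambda$, the function $\prod_qq(h)^{m_q}$ on $V^*$ is constant, because $h^2\in Y^\circ$ for generic $h$. By unique factorization, $m_q=0$ if $q$ is an irreducible quadric. Each such coordinate is therefore scalable by itself.

Fix a point $x$ and consider the rational functions
$$
\varphi_q(K)\;=\;K(q)/q(Kx)\qquad(q\in\cB).
$$
Write $q\sim r$ if $q=r$, or if both quadrics are reducible and $\varphi_q=\varphi_r$ on $Y$. Apply Lemma~\ref{lem:levels} to the line $K+\CC(Kx)^2$ for generic $K\in Y$, and remove the irreducible quadrics from its level sets. We see that every class of $\sim$ is scalable.

Now let $K\in S^2V^*$ be any matrix for which the values $\varphi_q(K)$ are defined, nonzero and constant on classes. Then $K$ arises from $(Kx)^2\in Y$ by scaling the classes, so $K\in Y$. Thus the equations $\varphi_q=\varphi_r$ for $q\sim r$ define $Y$ on an open subset of $S^2V^*$ that meets $Y$.

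We claim that, on a smaller such open set, each of these equations follows from tetrads that vanish on $Y$. Let $q=ab$ and $r=cd$ be distinct and equivalent. On $Y$ we have
\begin{equation}\label{eq:cubic}
K_{ab}K_{xc}K_{xd}\;=\;K_{cd}K_{xa}K_{xb}.
\end{equation}
Let $y$ be a point. The substitution $K\mapsto K+t(Ky)^2$ preserves $Y$, and it multiplies $K_{uv}$ by $1+tK_{yu}K_{yv}/K_{uv}$. In the function field of $Y$, define the nonzero elements
$$
\rho_u=K_{yu}/K_{xu}\qquad\text{and}\qquad s=K_{xy}\,\varphi_q=K_{xy}\,\varphi_r.
$$
Comparing the linear factors in $t$ on the two sides of (\ref{eq:cubic}) gives an equality of multisets
$$
\{\rho_a\rho_b,\ s\rho_c,\ s\rho_d\}\;=\;\{\rho_c\rho_d,\ s\rho_a,\ s\rho_b\}.
$$

If $\rho_a\rho_b=\rho_c\rho_d$, then $\rho_a+\rho_b=\rho_c+\rho_d$. With $h=Kx$, this says that the vector
$$
\frac a{h(a)}+\frac b{h(b)}-\frac c{h(c)}-\frac d{h(d)}
$$
is $K$-orthogonal to $y$. This vector is the gradient of $\log(q/r)$ at $h$. It is nonzero, since $h$ is generic and $q/r$ is not constant. As $K$ is invertible and the points span $V$, we can choose $y$ so that $\rho_a\rho_b\neq\rho_c\rho_d$.

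For this $y$ we have $\rho_a\rho_b\in\{s\rho_a,s\rho_b\}$ and $\rho_c\rho_d\in\{s\rho_c,s\rho_d\}$. After exchanging $a$ with $b$, or $c$ with $d$, we obtain $\rho_b=s=\rho_d$. These are the tetrad equations
$$
K_{yb}K_{xa}=K_{xy}K_{ab},\qquad K_{yd}K_{xc}=K_{xy}K_{cd},\qquad K_{yb}K_{xd}=K_{yd}K_{xb}.
$$
They imply (\ref{eq:cubic}) wherever their entries are nonzero. This proves the claim.

Let $\cL'\supseteq\cL$ be the intersection in (i). By Lemma~\ref{lem:tetrad}, every tetrad that vanishes on $Y$ also vanishes on the irreducible variety $(\cL')^{-1}\supseteq Y$. So a generic element of $(\cL')^{-1}$ lies in $Y$, and $\cL'=\cL$.

(ii) Start with any bases $\{a_i\}$ and $\{b_j\}$ of the two sides, and let $g\in T$. The matrix of linear functions $g(a_ib_j)$ has rank at most one on $Y$. Evaluating at $h^2$, we get a matrix of linearly independent quadrics in $h$ whose $2\times2$ minors vanish. By unique factorization, $g(a_ib_j)=a_i'b_j'$ for some homogeneous polynomials $a_i'$ and $b_j'$. Neither family consists of constants, since the matrix has independent entries and at least two rows and two columns.

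So the $a_i'$ and the $b_j'$ are bases of subspaces $V_1',V_2'\subseteq V$ whose dimensions add up to $n+1$. By Lemma~\ref{lem:tetrad}, $(V_1',V_2')$ is a split. There are finitely many splits. Hence the elements of $T$ that preserve $V_1V_2$ and act on it through ${\rm GL}(V_1)\times{\rm GL}(V_2)$ form a subgroup of finite index. A complex torus is divisible, so this subgroup is $T$. A torus that acts on $V_1\otimes V_2$ in this way is diagonal in a product basis. The members of that basis are eigenvectors, so they belong to $\cB$.
\end{proof}

\section{Through thick and thin}\label{sec:thin}

It remains to pass from splits to blocks. We call the bases in Theorem~\ref{thm:splits}(ii) the \emph{adapted bases} of the split. The spaces $V_1V_2$ are spanned by subsets of $\cB$, and hence so are their sums and intersections.

\begin{lem}\label{lem:pairs}
Let $(V_1,V_2)$ and $(V_1',V_2')$ be splits of a connected toric model with free diagonal.
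\begin{enumerate}
\item[(a)] If $V_2\cap V_2'=0$, then $V_1V_2\cap V_1'V_2'\subseteq V_2V_2'$, and the choke vector of $(V_1,V_2)$ lies in $V_1'$.
\item[(b)] If $V_1'\subseteq V_1$ and $V_2\subseteq V_2'$, then $V_1'$ is spanned by a subset of the adapted basis of $V_1$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The intersection is spanned by products $ab=a'b'$ with $a\in V_1$, $b\in V_2$, $a'\in V_1'$ and $b'\in V_2'$. The factor $b$ is not proportional to $b'$, so it is proportional to $a'$. Thus the intersection lies in $(V_2\cap V_1')\,V_2'$. It contains the product $xx'$ of the two choke vectors. Since $V_2V_2'\cong V_2\otimes V_2'$, we get $x\in V_1'$.

(b) Let $\{a_i\}$ be the adapted basis of $V_1$, and pick $b\notin V_1$ in the adapted basis of $V_2$. If $a=\sum c_ia_i$ lies in $V_1'$, then $ab\in V_1'V_2'$. So each $a_ib$ with $c_i\neq0$ is an element of $\cB\cap V_1'V_2'$, and it has a factor in $V_1'$. That factor is not $b$, so $a_i\in V_1'$.
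\end{proof}

The next proof is an uncrossing argument in the spirit of Cunningham and Edmonds \cite{CE}.

\begin{prop}\label{prop:tree}
Let $\cL$ be a connected model with free diagonal and $n\geq2$. Suppose that it has the following two properties.
\begin{enumerate}
\item[(A)] $\cL$ is the intersection of the spaces $S^2V_1+S^2V_2$ over all its splits.
\item[(B)] If two splits satisfy $V_2\cap V_2'=0$, then $V_1\cap V_2\subseteq V_1'$.
\end{enumerate}
Then $\cL$ is a tree of blocks.
\end{prop}

\begin{proof}
We use induction on $n$. Suppose first that $\cL$ is glued at a point $z$ from models on spaces $U$ and $R$, both of dimension at least two. It suffices to check the hypotheses for $\cL_U=\cL\cap S^2U$, as the case of $R$ is symmetric. The point $z$ and the $e_i$ in $U$ span $U$. A decomposition of $U$ that disconnects $\cL_U$ would extend to $V$, so $\cL_U$ is connected.

For a split $(V_1,V_2)$ of $\cL$, put $U_i=U\cap V_i$. Then $U_1+U_2=U$, because $U$ is spanned by points. By (\ref{eq:sum}),
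$$
S^2U\cap(S^2V_1+S^2V_2)\;=\;S^2U_1+S^2U_2.
$$
By connectivity, either some $U_i$ equals $U$, or $(U_1,U_2)$ is a split of $\cL_U$. This gives (A) for $\cL_U$. Next, let two splits of $\cL_U$ satisfy $U_2\cap U_2'=0$. At most one of these two sides contains $z$, so they still meet in zero after we extend the splits to $\cL$. This gives (B) for $\cL_U$.

From now on we assume that $\cL$ admits no such gluing and is not a clique. We must show that it is a star or a fan. By (A) it has a split, so $n\geq3$. We begin with four observations on thin sets. Adjacency refers to the graph $G$, and a set is \emph{doubly thin} if it is thin and has thin complement.

\smallskip
(1) \emph{If $J,J'$ are thin, $J\cap J'\neq\emptyset$ and $J\cup J'\neq[n]$, then $J\cap J'$ is thin.} Indeed, $N(J)+N(J')=N(J\cup J')$ has dimension at least $|J\cup J'|+1$. So $N(J\cap J')\subseteq N(J)\cap N(J')$ has dimension at most $|J\cap J'|+1$.

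(2) \emph{If $J,J'$ are thin, disjoint and adjacent, then $J$ is doubly thin.} The submatrix $\Sigma_{\bar J,J}$ has the form $x_Jw(\Sigma)^T$. Choose $i\in J'$ with $(x_J)_i\neq0$. Row $i$ shows that $w(\Sigma)$ is a multiple of the restriction of $x_{J'}$ to $J$. Hence $\bar J$ is thin. For a doubly thin set, $\Sigma_{\bar J,J}$ is a multiple of a fixed matrix of rank one, so the edges leaving $J$ form a complete bipartite graph.

(3) \emph{If $J,J'$ are thin, disjoint and adjacent, then $J\cup J'$ is thin or equals $[n]$.} Suppose that it is not $[n]$. Then $J$ and $J'$ define splits, and $x_J\notin\CC^{\bar J'}$ by adjacency. So (B) gives $N(J)\cap N(J')\neq0$. Hence the restrictions of $x_J$ and $x_{J'}$ to the complement of $J\cup J'$ are linearly dependent, as required.

(4) \emph{Every split is crossed by a connected thin set $J'$, in the sense that neither of its sides is contained in $\CC^{\bar J'}$ or in $N(J')$.} The connected components of a thin set are thin, with the same vector $x_J$. So (A) says that $\cL=\bigcap\cM_{J'}$, where $J'$ runs over the connected thin sets. Suppose that none of them crosses $(V_1,V_2)$. Write $\Sigma\in\cL$ as $\Sigma_1+\Sigma_2$ with $\Sigma_i\in S^2V_i$. Each $\cM_{J'}$ contains $\Sigma$ and one of the two summands, hence both. It also contains the square of the choke vector. So $\cL$ is glued along this split, contrary to our assumption.

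\smallskip
\emph{Step 1: there is a doubly thin set.} Let $J$ be minimal among the thin sets with $|\bar J|\geq2$. Let $J'$ be a connected thin set that crosses $(\CC^{\bar J},N(J))$. Then $J\not\subseteq J'$ and $J\cup J'\neq[n]$. By (1) and minimality, $J$ and $J'$ are disjoint. They are adjacent, since otherwise $N(J)\subseteq\CC^{\bar J'}$. Now apply (2).

\emph{Step 2: every doubly thin set $J$ contains a vertex $j$ adjacent to $\bar J$ such that $\{j\}$ is thin.} Fix $i\in\bar J$ with a neighbor in $J$. Let $P\subseteq J$ be a minimal doubly thin set that contains a neighbor of $i$. Suppose that $|P|\geq2$, and let $J'$ be a connected thin set that crosses the split $(\CC^P,N(\bar P))$. Then $P\not\subseteq J'$, $P\cap J'\neq\emptyset$ and $P\cup J'\neq[n]$. By (1), the set $P'=P\cap J'$ is a thin proper subset of $P$.

If $P'$ is adjacent to $\bar P$, then by (2) it is doubly thin and contains a neighbor of $i$. This contradicts minimality. Otherwise $J'=P'$, because $J'$ is connected. Then $N(\bar P)\subseteq\CC^{\bar J'}$, so $J'$ does not cross the split. We conclude that $|P|=1$.

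\emph{Step 3: every singleton is thin.} By Steps 1 and 2, some singleton is thin. Let $J$ be a connected component of the graph induced on all such vertices. If $\{j\}$ is thin, then the entries $\sigma_{ij}$ on the edges at $j$ are proportional linear forms on $\cL$. As $J$ is connected, the entries on all edges that meet $J$ are proportional.

Suppose that $J\neq[n]$. Adding one adjacent vertex at a time and using (3), we see that $J$ is thin. By the proportionality, $\Sigma_{\bar J,J}$ is then a multiple of a fixed matrix of rank one. So $\bar J$ is doubly thin. Step 2 gives a thin singleton in $\bar J$ adjacent to $J$, which contradicts the choice of $J$.

\emph{Step 4: conclusion.} By Step 3, $\cL$ is spanned by the diagonal matrices and one matrix $W=(w_{ij})$. If $G$ is the graph $K_{1,n-1}$, then rescaling the basis shows that $\cL$ is a fan.

Otherwise $G$ has an edge $ij$ whose endpoints both have degree at least two. By (3), rows $i$ and $j$ of $W$ are proportional outside $\{i,j\}$, so $i$ and $j$ have the same closed neighborhood. Any other neighbor $k$ of $i$ is then adjacent to $j$, and the same argument applies to the edge $ik$. Since $G$ is connected, it is complete, and $w_{ik}w_{jl}=w_{il}w_{jk}$ for all distinct $i,j,k,l$. Put $u_1^2=w_{12}w_{13}/w_{23}$ and $u_i=w_{1i}/u_1$ for $i\geq2$. Then $w_{ij}=u_iu_j$ for all $i\neq j$. Hence $\cL$ is the star with frame $e_1,\ldots,e_n,u$.
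\end{proof}

\begin{prop}\label{prop:local}
A toric tree of blocks satisfies {\rm (T1)} and {\rm (T2)}.
\end{prop}

\begin{proof}
A tree of blocks is connected and has free diagonal, so Lemma~\ref{lem:pairs} applies.

(T1) Consider a clique on $U$ with linearly dependent joints $x_1,\ldots,x_m$ and branches $R_1,\ldots,R_m$. Put $\widehat R_i=U+\sum_{j\neq i}R_j$. Each pair $(\widehat R_i,R_i)$ is a split, and $R_i\cap R_j=0$ for $i\neq j$. By Lemma~\ref{lem:pairs}(b), the spaces $R_2,\ldots,R_m$ are spanned by subsets of one basis of $\widehat R_1$. These subsets are disjoint, so $x_2,\ldots,x_m$ are independent. By symmetry, any $m-1$ of the joints are independent. After rescaling we have $\sum x_i=0$.

For $u\in U$, the product $x_1u=-\sum_{j\geq2}x_ju$ lies in
$$
R_1\widehat R_1\,\cap\,\sum_{j\geq2}R_j\widehat R_j\;=\;\sum_{j\geq2}\bigl(R_1\widehat R_1\cap R_j\widehat R_j\bigr)\;\subseteq\;R_1\cdot\sum_{j\geq2}R_j.
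$$
The equality holds because all terms are spanned by subsets of $\cB$, and the inclusion is Lemma~\ref{lem:pairs}(a). Since $R_1\widehat R_1\cong R_1\otimes\widehat R_1$, the vector $u$ lies in $U\cap\sum_{j\geq2}R_j=\langle x_2,\ldots,x_m\rangle$. So the joints form a frame of $U$.

(T2) Suppose that a block on $U$ violates (T2) at the hub $x$. Let $V_1$ be the span of $U$ and its branches at the joints other than $x$. The branch $R_x$ contains two blocks through $x$, or a fan with center $x$. In either case we can write $R_x=V_2+V_3$ so that $V_2\cap V_3=\CC x$, both spaces have dimension at least two, and $\cL\subseteq S^2V_1+S^2V_2+S^2V_3$. For a fan, divide its vectors $b_i$ into two nonempty groups and let their branches follow them.

Let $\mathcal A$ be the adapted basis of $V_1+V_2$ for the split $(V_1+V_2,V_3)$. By Lemma~\ref{lem:pairs}(b), it contains bases of $V_1$ and of $V_2$. Hence it contains a multiple of $x$. Now consider the splits $(S,S')$ with
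\begin{equation}\label{eq:sides}
S\subseteq V_1,\qquad x\notin S,\qquad R_x\subseteq S'.
\end{equation}
By the same lemma, each such $S$ is spanned by elements of $\mathcal A$ other than $x$. So $x$ does not lie in the sum of these spaces $S$. We contradict this in each of the three possible cases.

If the block is a clique with dependent joints, then these form a frame by (T1), and we take for $S$ the branches at the other joints. If it is a star with $x=b_0$, we extend to $\cL$ its splits
$$
\bigl(\langle b_i,b_j\rangle,\ \langle b_k:k\neq i,j\rangle\bigr)\qquad(1\leq i<j\leq d).
$$
If it is a fan with $x=b_1$, we extend its two splits
$$
\bigl(\langle c,b_2,\ldots,b_{d-1}\rangle,\ \langle c,b_1\rangle\bigr)\quad\text{and}\quad\bigl(\langle c,\,b_1+\cdots+b_{d-1}\rangle,\ \langle b_1,\ldots,b_{d-1}\rangle\bigr).
$$
In each case we obtain splits that satisfy (\ref{eq:sides}), and $x$ lies in the sum of their first sides.
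\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A direct sum of toric models is toric. Conversely, by Lemma~\ref{lem:sum}, a toric model with free diagonal is a direct sum of connected toric models. Each summand has property (A) by Theorem~\ref{thm:splits}(i) and property (B) by Lemma~\ref{lem:pairs}(a). By Proposition~\ref{prop:tree}, it is a $1\times1$ model or a tree of blocks. The second assertion combines Propositions~\ref{prop:suff} and~\ref{prop:local}.
\end{proof}

\section{Graphs, networks and phylogenies}\label{sec:apps}

We now apply the classification to three familiar classes of models.

\begin{proof}[Proof of Corollary~\ref{cor:graphs}]
By Lemma~\ref{lem:sum} we may assume that $G$ is connected. For a block graph with at least two vertices, $\cL_G$ is a tree of cliques whose joints are coordinate vectors. So it is toric.

Conversely, let $\cL_G$ be toric. If a vertex $k\notin J$ has a neighbor in $J$, then $e_k\in N(J)$. Hence a thin set $J$ has exactly one outside neighbor $k$, and $\cM_J$ is defined by $\sigma_{ij}=0$ for $j\in J$ and $i\notin J\cup\{k\}$. By Theorem~\ref{thm:splits}(i), any two nonadjacent vertices are separated by a single vertex. So every $2$-connected component is complete.
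\end{proof}

Let $\Gamma$ be a $2$-connected simple graph on $\{0,1,\ldots,n\}$ with $n\geq2$. Let $f_0,\ldots,f_n$ be the standard basis of $\CC^{n+1}$, and let $V$ be the hyperplane of vectors with coordinate sum zero. The \emph{Laplacian model} $\cL(\Gamma)\subseteq S^2V$ is spanned by the matrices $(f_i-f_j)^2$ for the edges $ij$; see \cite{CMS}. Its reciprocal variety is linearly isomorphic to the variety of effective resistances of $\Gamma$ with variable conductances.

\begin{cor}\label{cor:laplace}
For a $2$-connected graph $\Gamma$, the model $\cL(\Gamma)$ is toric if and only if $\Gamma$ is obtained from complete graphs $K_m$ with $m\geq3$ and cycles $C_m$ with $m\geq4$ by repeatedly gluing two graphs along one edge, which is kept, in such a way that
\begin{enumerate}
\item the shared edges in each complete piece form a forest or a Hamiltonian cycle of that piece, and
\item an edge shared by three or more pieces lies only in complete pieces whose shared edges form a forest.
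\end{enumerate}
\end{cor}

\begin{proof}
The model is connected because $\Gamma$ is $2$-connected. Gluing graphs along an edge glues their models at the corresponding point. We check that every gluing of $\cL(\Gamma)$ along a split $(V_1,V_2)$ arises in this way. Let $x$ be the gluing point, and let $\Gamma_k$ consist of the edges whose vectors lie in $V_k$. By connectivity, these vectors span $V_k$.

Since $x^2\in\cL(\Gamma)$, the support $C$ of $x$ is a complete subgraph. All nonzero vectors of $V$ supported on $C$ are points, so they lie in one side, say $V_1$. As $x\in V_2$, its entries sum to zero on each component of $\Gamma_2$. So two vertices $i,j\in C$ are joined by a path in $\Gamma_2$. Then $f_i-f_j\in V_1\cap V_2$, and $x$ is the vector of the edge $ij$. The two pieces are $\cL(\Gamma_1)$ and $\cL(\Gamma_2)$. They are connected models, so the graphs $\Gamma_k$ are $2$-connected. These graphs share only the vertices $i$ and $j$, because $V_1\cap V_2$ is a line.

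A Laplacian model is spanned by matrices of rank one, so it is not a fan. Counting dimensions shows that it is a clique only for a complete graph and a star only for a cycle. Edge vectors are independent exactly when they form a forest, and they are a frame exactly when they form a Hamiltonian cycle. Now apply Theorem~\ref{thm:main}.
\end{proof}

For $A\subseteq[n]$, let $g_A$ be the indicator vector of $A$. A collection of clusters $A$ defines the covariance model spanned by the matrices $g_A^2$. The Brownian motion tree model of a rooted tree is the case where the clusters are its clades \cite{SUZ}. Overlapping clusters describe split networks.

\begin{example}
Suppose that all clusters are intervals, and that they include $[n]$ and the singletons. The linear map $e_i\mapsto f_i-f_{i-1}$ sends the indicator vector of $\{i+1,\ldots,j\}$ to $f_j-f_i$. So the model is the Laplacian model of a polygon with chords, and Corollary~\ref{cor:laplace} decides whether it is toric.

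Take $n=4$ and add the conflicting clusters $\{1,2\}$ and $\{2,3\}$. We get a pentagon with two crossing chords. No pair of adjacent vertices separates this graph, so the model is not toric. Adding the cluster $\{1,2,3\}$ gives $K_4$ glued to a triangle, and the model becomes toric. \qed
\end{example}

Finally, we obtain a converse to the theorem of Sturmfels, Uhler and Zwiernik.

\begin{cor}
Let $n\geq2$ and let $\cL$ be a connected model with free diagonal. Then $\cL$ is a Brownian motion tree model in some basis if and only if it is toric, it is spanned by matrices of rank one, and its set of points in $\mathbb P(V)$ contains no three distinct concurrent lines.
\end{cor}

\begin{proof}
At an inner vertex of a rooted tree, the vector of the clade and the vectors of its children form a frame. They give a two-dimensional clique if there are two children, and a star if there are more. The model is glued from these blocks, with one joint for each inner edge. There are no hubs, and a line of points must lie in a single block. So the three properties hold.

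Conversely, Theorem~\ref{thm:main} shows that $\cL$ is a tree of blocks satisfying (T1) and (T2). The second property excludes fans. The third excludes cliques of dimension at least three and, by (T2), all hubs. By (T1), each clique has at most three joints, and we complete these to a frame. Every block is now spanned by the squares of a frame. Form the tree whose inner vertices are the blocks and whose edges are the frame vectors, and root it at a leaf. Moving away from the root, rescale the vectors so that each is the sum of its children. The vectors at the other leaves form a basis in which $\cL$ is the Brownian motion model of this tree.
\end{proof}

The hypothesis of a free diagonal cannot be removed from Theorem~\ref{thm:main}. Equating diagonal entries produces further toric models, such as those in \cite{CMR,CMMS}, and we do not classify these. Our proof uses the points of $\cL$ both to place the Veronese variety in $\cL^{-1}$ and to reduce the cubics (\ref{eq:cubic}) to tetrads. A classification of vertex-colored models would need a substitute for each of these two steps.

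\end{document}
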